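\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pQ}{\psi_{\mathrm{Q}}}
\newcommand{\EH}{\mathcal{E}_{\mathrm{H}}}
\newcommand{\ES}{\mathcal{E}_{\sigma}}
\newcommand{\aCQ}{\alpha_{\mathrm{CQ}}}

\begin{document}

\title{A heuristic parameter choice in Tikhonov regularization that is minimax up to a constant for every matrix under Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Tikhonov regularization of a finite system of linear equations whose right-hand side contains Gaussian white noise of unknown level. A method is judged by its worst-case error ratio: the accuracy it reaches with probability $1-\eps$, divided by the accuracy that the best fixed parameter from a given finite grid reaches with the same probability. For every matrix, every grid and every $\eps\le 1/10$ we determine, up to absolute constants, the smallest error ratio possible without the noise level. We attain it, up to such a constant, by an explicit rule built from the quasi-optimality function and a discrepancy term. Nothing is assumed about the solution or the decay of the singular values, and the lower bound holds for all measurable methods. Up to constants depending only on $\eps$, the smallest ratio is the sum of the corresponding ratio for known noise level and an explicit expression in the singular values. For fixed $\eps$, it follows that not knowing the noise level adds only a bounded term to the error ratio if regularization improves on the unregularized solution by a prescribed percentage.
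\end{abstract}

\section{Introduction}

Let $A\ne0$ be a real $m\times n$ matrix. We want to recover $u_*\in\mathcal N(A)^\perp$ from the data
\begin{equation}\label{model}
f=Au_*+\sigma\xi ,
\end{equation}
where $\xi$ is a standard Gaussian vector in $\R^m$ and the noise level $\sigma>0$ is unknown. All norms are Euclidean. The Tikhonov approximations for exact and noisy data are
\[
u^+_\alpha=(\alpha I+A^TA)^{-1}A^TAu_*,\qquad u_\alpha=(\alpha I+A^TA)^{-1}A^Tf .
\]
The parameter is taken from a finite grid $\Omega=\{\alpha_0>\alpha_1>\dots>\alpha_N\}\subset(0,\infty)$. A rule for choosing it is called heuristic if it does not use the noise level.

This is the setting in which Raus and H\"amarik \cite{RH} compare heuristic rules. They prove that some local minimizer of the quasi-optimality function is a good parameter, and they select one by measuring areas on their Q-curve. On many test problems their rules are about as accurate as rules that know the noise level. They also observe that the success of a rule depends strongly on the eigenvalues of $A^TA$, that even the area rules sometimes fail, and that one cannot in general tell from the data whether a discretized problem needs regularization. These observations raise the question studied here. Given the matrix and the grid, how good can a heuristic rule be, and which rule is that good?

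Fix a failure probability $0<\eps\le1/10$. For a random variable $X$ let $q_\eps(X)=\inf\{x:\Prob(X>x)\le\eps\}$, and put
\[
e_\eps(u_*,\sigma)=\min_{\alpha\in\Omega}q_\eps\bigl(\n{u_\alpha-u_*}\bigr).
\]
This is the accuracy guaranteed with probability $1-\eps$ by the best parameter, chosen with knowledge of $u_*$ and $\sigma$. We say that a method with output $R$ \emph{has error ratio} $t\ge1$ if
\begin{equation}\label{ratio}
\Prob\bigl(\n{R-u_*}>t\,e_\eps(u_*,\sigma)\bigr)\le\eps\qquad\text{for all }u_*\in\mathcal N(A)^\perp,\ \sigma>0 .
\end{equation}
Let $\EH$ be the infimum of such $t$ over all Borel maps $R=R(f)$ into $\R^n$. These maps need not return a Tikhonov approximation. Let $\ES\le\EH$ be the same infimum over maps $R=R(f,\sigma)$.

We define a number $\kappa=\kappa(A,\Omega,\eps)$ as a quantile of an explicit function of pure noise, so that it can be computed before the data are seen. Our main result is that
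\begin{equation}\label{main}
10^{-6}\kappa\le\EH\le60\kappa\qquad\text{for all }A,\ \Omega\text{ and }\eps\le1/10 .
\end{equation}
The upper bound is achieved by an explicit parameter choice, the calibrated quasi-optimality rule. Hence there is no matrix for which another heuristic method, even one designed for that matrix, has an error ratio smaller by more than an absolute factor. We have not tried to optimize the constants.

We then express $\EH$ through the eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$ of $AA^T$. Put
\begin{equation}\label{Theta}
G(\alpha)=\sum_{i=1}^m\frac{\lambda_i}{(\alpha+\lambda_i)^2},\quad
H(\alpha)=\sum_{i=1}^m\frac{\alpha^2}{\lambda_i(\alpha+\lambda_i)^2},\quad
\Theta=\left(\frac{G(\alpha_N)}{H(\alpha_N)+G(\alpha_0)}\right)^{1/2},
\end{equation}
with $H=\infty$ and $\Theta=0$ if $\lambda_m=0$. Up to factors depending only on $\eps$,
\[
\EH\asymp\ES+\Theta .
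\]
The term $\ES$ is also found explicitly. It grows at most like $(\ln\ln(\lambda_1/\alpha_N))^{1/2}$. Thus $\Theta$ is the price of not knowing the noise level.

If $\lambda_m>0$ and $\alpha_N\to0$, this price is so high that, for fixed $\eps$, no heuristic method has an essentially smaller error ratio than the trivial choice $\alpha_N$. If it is known that regularization reduces the root mean square error by at least a fraction $\gamma$, the grid can be shortened so that $\Theta\le1/\gamma$. In this sense the noise level is needed only to decide whether to regularize at all.

The paper is organized as follows. Section 2 reviews known rules. In Section 3 we define the new rule and prove the upper bound in (\ref{main}). The lower bound, which is the main step, is proved in Section 4. Section 5 gives the formulas in terms of eigenvalues, and Section 6 contains examples.

\section{Known rules for the parameter choice}

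\subsection{The case of known noise level}

For known $\sigma$, oracle inequalities are available for unbiased risk estimation \cite{CGPT}, the risk hull method \cite{CG} and the balancing principle of Lepskii \cite{Le}; see \cite{LW} for a recent version of the last. We take two ideas from this literature. One is the form of the balancing principle due to Goldenshluger and Lepski \cite{GL}. The other is the calibration of thresholds on pure noise, due to Spokoiny and Vial \cite{SV}.

\subsection{The case of unknown noise level}

The quasi-optimality criterion chooses the global minimizer of
\[
\pQ(\alpha,f)=\alpha\n{du_\alpha/d\alpha}=\alpha\n{(\alpha I+A^TA)^{-2}A^Tf}.
\]
By Bakushinskii's theorem \cite{Bak}, no heuristic rule for an ill-posed problem converges in the worst case over deterministic noise. The criterion converges under a Muckenhoupt-type condition on the noise, and its rates are optimal under a further condition on the solution; see \cite{KN} and, for discretized problems, \cite{Ki}. For Gaussian noise with suitable polynomially decaying variances, the noise condition holds almost surely in mildly ill-posed problems and fails almost surely in severely ill-posed ones \cite{KPP}. Bauer and Rei\ss\ \cite{BR} proved optimality on average over random solutions.

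Raus and H\"amarik \cite{RH17,RH} show that on a geometric grid some local minimizer of $\pQ$ has error at most a logarithmic factor times the minimum of
\[
e_1(\alpha)=\n{u_\alpha^+-u_*}+\n{u_\alpha-u_\alpha^+}.
\]
Their estimate rests on the quotients $T(\alpha,\beta)=\n{u_\alpha-u_\beta}/\pQ(\beta,f)$. Their Q-curve is the log-log plot of $\pQ$ against the modified discrepancy $\|\alpha^{3/2}(\alpha I+AA^T)^{-3/2}f\|$. The triangle area rule joins each local minimum on this curve to the highest maximum on either side, the ends of the grid counting as maxima, and takes the minimum with the largest triangle. The evidence for this selection is numerical.

The following results for random noise of unknown level are closest to ours.

1) Golubev \cite{Go} proves a mean square oracle inequality for ordered spectral methods in the model (\ref{model}), estimating $\sigma$ from the residual. Its leading constant can be close to one. It compares with a penalized risk, imposes conditions on the filter, and needs a smallest parameter that leaves many degrees of freedom in the residual.

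2) Spokoiny and Willrich \cite{SW} calibrate a balancing rule by the bootstrap. They allow inhomogeneous noise and need some smoothness of the exact data.

3) Jahn \cite{Ja} proves convergence in probability of a heuristic rule for spectral cut-off in infinite dimensions. He also proves an oracle inequality for polynomially decaying singular values and self-similar solutions.

4) Baraud, Giraud and Huet \cite{BGH} treat model selection with unknown variance when the error is measured in the data space.

These works give sufficient conditions for the success of particular rules. We know of no earlier result that determines, for an arbitrary matrix, how small the error ratio in the solution space can be without the noise level.

\section{The calibrated quasi-optimality rule}

Let $\varphi_1,\dots,\varphi_m$ be orthonormal eigenvectors of $AA^T$ for $\lambda_1,\dots,\lambda_m$, and let $v_i=A^T\varphi_i/\sqrt{\lambda_i}$ when $\lambda_i>0$. For $z\in\R^m$ we write $z_i=\langle z,\varphi_i\rangle$. Put $L=\ln(1/\eps)$ and
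\[
r_i(\alpha)=\frac{\alpha}{\alpha+\lambda_i},\qquad g_i(\alpha)=\frac{(1-r_i(\alpha))^2}{\lambda_i},\qquad h_i(\alpha)=\frac{r_i(\alpha)^2}{\lambda_i},
\]
with $g_i=0$ and $h_i=\infty$ if $\lambda_i=0$. Then $G=\sum g_i$, $H=\sum h_i$ and $\pQ(\alpha,z)^2=\sum r_i^2g_iz_i^2$. Define nonnegative functions $b$, $V$ and $\nu$ by
\[
b(\alpha,u)^2=\sum_{\lambda_i>0}r_i^2\langle u,v_i\rangle^2,\qquad V(\alpha,z)^2=\sum_ig_iz_i^2,\qquad \nu(\alpha)^2=G(\alpha)+L\max_ig_i(\alpha).
\]
Thus $\n{u_\alpha^+-u_*}=b(\alpha,u_*)$ and $\n{u_\alpha-u_\alpha^+}=\sigma V(\alpha,\xi)$. The function $b$ increases with $\alpha$, while $V$ and $\nu$ decrease. We write $\nu_0=\nu(\alpha_0)$ and omit arguments when they are clear.

We use the following standard estimates, for $c_i\ge0$ not all zero and $x>0$:
\begin{gather}
\Prob\Bigl(\bigl(\textstyle\sum c_i\xi_i^2\bigr)^{1/2}>\bigl(\sum c_i\bigr)^{1/2}+(2x\max c_i)^{1/2}\Bigr)\le e^{-x},\label{conc}\\
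\Prob\bigl(\textstyle\sum c_i\xi_i^2>\frac14\sum c_i\bigr)\ge\frac3{16},\label{PZ}\\
\Prob\bigl(\textstyle\sum c_i\xi_i^2\le x\sum c_i\bigr)\le(ex)^{1/2},\qquad \Prob(\chi_k^2\le xk)\le(ex)^{k/2}.\label{small}
\end{gather}
Here (\ref{conc}) is Gaussian concentration \cite{BLM} and (\ref{PZ}) is the Paley--Zygmund inequality. The estimates (\ref{small}) follow from Markov's inequality and $\Ex e^{-s\xi_1^2}=(1+2s)^{-1/2}$. Taking $x=2L$ in (\ref{conc}) gives, for each fixed $\alpha$,
\begin{equation}\label{V3}
\Prob\bigl(V(\alpha,\xi)>3\nu(\alpha)\bigr)\le\eps^2 .
\end{equation}

\begin{lemma}\label{lem:oracle}
Let $\bar e(u_*,\sigma)=\min_{\alpha\in\Omega}\bigl(b(\alpha,u_*)+\sigma\nu(\alpha)\bigr)$. Then $\bar e/4\le e_\eps\le2\bar e$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and let $q=q_\eps(\n{u_\alpha-u_*})$. By (\ref{conc}) with $x=L$ we have $q\le b+\sqrt3\,\sigma\nu$.

By the symmetry of the noise, $\n{u_\alpha-u_*}\ge b$ with probability at least $1/2$, so $q\ge b$. A shift of a centered Gaussian vector does not increase the probability of a centered ball \cite{An}, so $q\ge\sigma q_\eps(V(\alpha,\xi))$. By (\ref{PZ}), $q_\eps(V)^2\ge G/4$. For $x^2\ge\ln10$ we have
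\[
\Prob(|\xi_1|>x)\ge\sqrt{2/\pi}\,\frac{x}{1+x^2}\,e^{-x^2/2}>e^{-x^2},
\]
so also $q_\eps(V)^2\ge L\max g_i$. Hence $b+\sigma\nu\le(1+\sqrt5)q$.
\end{proof}

The next lemma is the argument of Goldenshluger and Lepski \cite{GL}.

\begin{lemma}\label{lem:GL}
Let $p\ge0$ be a function on $\Omega$, possibly depending on the data, and let $\hat\alpha$ minimize
\begin{equation}\label{J}
J(\alpha)=\max_{\beta\in\Omega,\ \beta\le\alpha}\bigl(\n{u_\alpha-u_\beta}-p(\beta)\bigr)_++p(\alpha)
\end{equation}
on $\Omega$. Then for every $\alpha\in\Omega$
\[
\n{u_{\hat\alpha}-u_*}\le3b(\alpha,u_*)+\sigma V(\alpha,\xi)+2p(\alpha)+2\max_{\beta\in\Omega,\ \beta\le\alpha}\bigl(\sigma V(\beta,\xi)-p(\beta)\bigr)_+ .
\]
\end{lemma}

\begin{proof}
For $\beta\le\alpha$ the definition of $J$ gives $\n{u_\alpha-u_\beta}\le J(\alpha)+J(\beta)$. Hence $\n{u_{\hat\alpha}-u_\alpha}\le2J(\alpha)$ for all $\alpha\in\Omega$, and $\n{u_{\hat\alpha}-u_*}\le b+\sigma V+2J(\alpha)$. For $\beta\le\alpha$ we have
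\[
0\le r_i(\alpha)-r_i(\beta)\le\min\{r_i(\alpha),1-r_i(\beta)\},
\]
so $\n{u_\alpha-u_\beta}\le b(\alpha,u_*)+\sigma V(\beta,\xi)$. It remains to insert this in (\ref{J}).
\end{proof}

The threshold $p$ should dominate the propagated noise as often as possible, without being much larger than $b+\sigma\nu$. We put
\[
w_i(\alpha)=\min\Bigl\{h_i(\alpha),\frac{\nu(\alpha)^2}{L}\Bigr\},\qquad W=\sum_iw_i,\qquad\theta=\min\Bigl\{1,\frac{\nu^2}{W}\Bigr\},
\]
and define norms $\Phi(\alpha,\cdot)$ and $\psi(\alpha,\cdot)$ on $\R^m$ by
\begin{equation}\label{psi}
\Phi(\alpha,z)^2=\sum_iw_iz_i^2,\qquad\psi(\alpha,z)^2=\pQ(\alpha,z)^2+\theta(\alpha)\Phi(\alpha,z)^2 .
\end{equation}
The term $\Phi$ is a kind of discrepancy: within a factor $2$, $\Phi^2$ equals the minimum over $u$ of $b(\alpha,u)^2+L^{-1}\nu^2\n{Au-z}^2$. So $\psi$ combines the same two kinds of information as the axes of the Q-curve. Since $r_i^2g_i\le h_i$ and $w_i\le h_i$,
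\begin{equation}\label{signal}
\pQ(\alpha,Au)\le b(\alpha,u),\qquad\psi(\alpha,Au)\le\sqrt2\,b(\alpha,u).
\end{equation}
Finally, let
\begin{equation}\label{kappa}
Z(z)=\max_{\alpha\in\Omega}\frac{V(\alpha,z)}{\psi(\alpha,z)+\nu_0},\qquad\kappa=\max\bigl\{1,\ q_{\eps/2}(Z(\xi))\bigr\}.
\end{equation}

\medskip\noindent\textbf{Calibrated quasi-optimality rule (CQ-rule).} Choose as $\aCQ$ the largest minimizer on $\Omega$ of the function (\ref{J}) with $p(\alpha)=\kappa\,\psi(\alpha,f)$.

\medskip
The first term of $J(\alpha)$ vanishes exactly when $\n{u_\alpha-u_\beta}/\psi(\beta,f)\le\kappa$ for all $\beta\le\alpha$ in $\Omega$. These are the quotients $T(\alpha,\beta)$ of \cite{RH}, with $\psi$ in place of $\pQ$.

\begin{theorem}\label{th:upper}
For all $A$, $\Omega$ and $\eps\le1/10$, the CQ-rule has error ratio $60\kappa$ in the model (\ref{model}).
\end{theorem}

\begin{proof}
Let $\alpha$ attain the minimum in $\bar e(u_*,\sigma)$. The coefficients $r_i^2g_i+\theta w_i$ of $\psi^2$ have sum at most $2\nu^2$ and maximum at most $2\nu^2/L$. By (\ref{conc}), $\psi(\alpha,\xi)\le5\nu(\alpha)$ except with probability $\eps^2$. Therefore, with probability at least $1-\eps/2-2\eps^2\ge1-\eps$,
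\[
Z(\xi)\le\kappa,\qquad\psi(\alpha,\xi)\le5\nu(\alpha),\qquad V(\alpha,\xi)\le3\nu(\alpha).
\]
On this event (\ref{signal}) gives $p(\alpha)\le\kappa(\sqrt2\,b(\alpha,u_*)+5\sigma\nu(\alpha))$. For $\beta\le\alpha$ it gives
\[
\sigma V(\beta,\xi)-p(\beta)\le\kappa\bigl(\psi(\beta,\sigma\xi)-\psi(\beta,f)+\sigma\nu_0\bigr)\le\kappa\bigl(\sqrt2\,b(\alpha,u_*)+\sigma\nu(\alpha)\bigr).
\]
Lemmas \ref{lem:GL} and \ref{lem:oracle} now yield $\n{u_{\aCQ}-u_*}\le15\kappa\bar e\le60\kappa e_\eps$.
\end{proof}

\begin{remark}
The theorem and its proof remain valid if $\kappa$ is replaced throughout by any larger number. One can also compare with the realized error bound $e_1$ used in \cite{RH}: with probability at least $1-2\eps$,
\[
\n{u_{\aCQ}-u_*}\le60\,\kappa\,\eps^{-1}\sqrt{1+L}\,\min_{\alpha\in\Omega}e_1(\alpha).
\]
Indeed, let $\alpha'$ be the largest grid point with $b\le\sigma\sqrt G$. For $\alpha>\alpha'$, or for all $\alpha$ if there is no such point, $e_1\ge(b+\sigma\sqrt G)/2$. By (\ref{small}), with probability at least $1-\eps$ all $\alpha\le\alpha'$ satisfy $e_1(\alpha)\ge\sigma V(\alpha',\xi)\ge\eps\sigma\sqrt{G(\alpha')/e}$. As $\nu^2\le(1+L)G$, we get $\min e_1\ge\eps\bar e/(4\sqrt{1+L})$.
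\end{remark}

\section{Lower bound for arbitrary heuristic methods}

In this section we show that if any heuristic method has error ratio $t$, then $Z(\xi)$ rarely exceeds a constant multiple of $t$. The idea is that a good method must return almost zero on pure noise. If $Z(y)$ is large, however, the vector $y$ can also be read as a significant solution with weaker noise, and then the method must not return almost zero near $y$. The difficulty is to use this for all parameters and all noise levels together, with no loss in the size of the grid or in the dimension. We do this with the maximal inequality for the Ornstein--Uhlenbeck semigroup.

Let $R$ have error ratio $t$ and put
\[
S=\{y\in\R^m:\n{R(y)}>2t\nu_0\}.
\]
Since $\bar e(0,1)=\nu_0$, Lemma \ref{lem:oracle} gives
\begin{equation}\label{null}
\Prob(\xi\in S)\le\eps .
\end{equation}
For $u\in\mathcal N(A)^\perp$, $s>0$ and $\alpha\in\Omega$, the same lemma and the triangle inequality give
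\begin{equation}\label{alt}
\n u>2t\bigl(b(\alpha,u)+s\nu(\alpha)+\nu_0\bigr)\quad\Longrightarrow\quad\Prob(Au+s\xi\in S)\ge1-\eps .
\end{equation}
If $R$ uses the noise level, we define $S$ by $R(\cdot,1)$. Then (\ref{null}) holds, and so does (\ref{alt}) for $s=1$.

We begin with the obstruction that is present even for known $\sigma$. For $t\ge1$ let $I(t)$ be the set of indices $i$ such that $r_i(\alpha)\le1/(4t)$ for some $\alpha\in\Omega$, and let $\beta_i$ be the largest such $\alpha$. Put
\begin{equation}\label{tau}
a_i=9t\sqrt{\lambda_i}\,\nu(\beta_i),\qquad D(t)=\sum_{i\in I(t)}e^{-a_i^2},\qquad\tau=\inf\{t\ge1:D(t)\le2\eps\}.
\end{equation}
The function $D$ is nonincreasing and vanishes for large $t$. Note that
\begin{equation}\label{g916}
g_i(\beta_j)\ge\frac9{16\lambda_i}\qquad\text{for }j\in I(t),\ i\le j .
\end{equation}

\begin{lemma}\label{lem:known}
(a) If some method, which may use $\sigma$, has error ratio $t$, then $D(t)\le2\eps$.

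(b) If $t\ge1$ and $D(t)\le2\eps$, then with probability at least $1-\eps^2$
\begin{equation}\label{Vknown}
V(\alpha,\xi)\le24t\bigl(\pQ(\alpha,\xi)+\nu(\alpha)\bigr)\qquad\text{for all }\alpha\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
(a) We use the usual mixture argument of signal detection \cite{IS}. We may assume that $I(t)$ is not empty. For $i\in I(t)$ the vector $u=9t\nu(\beta_i)v_i$ satisfies
\[
2t\bigl(b(\beta_i,u)+\nu(\beta_i)+\nu_0\bigr)\le\n u/2+4t\nu(\beta_i)<\n u .
\]
By (\ref{alt}), $\Prob(a_i\varphi_i+\xi\in S)\ge1-\eps$. Mix these laws with weights $e^{-a_i^2}/D(t)$. The density of the mixture with respect to the law of $\xi$ is
\[
\ell(\xi)=D(t)^{-1}\sum_{i\in I(t)}e^{-a_i^2}\,e^{a_i\xi_i-a_i^2/2}.
\]
The terms are independent, so $\Var\ell\le1/D(t)$. By (\ref{null}) and the Cauchy--Schwarz inequality,
\[
0.8\le1-2\eps\le\Ex\bigl[(\ell(\xi)-1)1_S(\xi)\bigr]\le\sqrt{\eps/D(t)} .
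\]

(b) For $j\in I(t)$ let $X_j=(\sum_{i\le j}\xi_i^2/\lambda_i)^{1/2}$. By (\ref{g916}) and (\ref{conc}) with $x=3a_j^2$, the inequalities
\[
X_j\le\tfrac43\nu(\beta_j)+\sqrt6\,a_j/\sqrt{\lambda_j}\le24t\,\nu(\beta_j),\qquad j\in I(t),
\]
hold simultaneously except with probability $\sum_je^{-3a_j^2}\le D(t)^3\le\eps^2$.

Given $\alpha\in\Omega$, let $j$ be the last index with $r_j(\alpha)\le1/(4t)$. Then $\alpha\le\beta_j$, so $X_j\le24t\nu(\alpha)$. If there is no such index, put $j=0$ and $X_0=0$. We have $g_i\le1/\lambda_i$ for $i\le j$ and $g_i\le16t^2r_i^2g_i$ for $i>j$. Hence $V(\alpha,\xi)\le X_j+4t\pQ(\alpha,\xi)$.
\end{proof}

The next lemma is the only place where we use that the noise level is unknown.

\begin{lemma}\label{lem:OU}
Suppose that a heuristic method has error ratio $t$. Let $\Gamma$ be the set of $y\in\R^m$ such that, for some $\alpha\in\Omega$,
\begin{equation}\label{Gamma}
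\Phi(\alpha,y)\le\nu(\alpha)/20\qquad\text{and}\qquad V(\alpha,y)>27t\bigl(\Phi(\alpha,y)+\nu_0\bigr).
\end{equation}
Then $\Prob(\xi\in\Gamma)\le5.6\,\eps$.
\end{lemma}

\begin{proof}
Consider the maximal function
\[
M(y)=\sup_{0<\rho<1}\Prob\bigl(\rho y+\sqrt{1-\rho^2}\,\xi\in S\bigr).
\]
The maximal theorem of Rota and Stein \cite{Ro,St} gives
\begin{equation}\label{maximal}
\Ex M(\xi)^2\le4\,\Prob(\xi\in S).
\end{equation}
We recall the short proof. Let $B$ be a standard Brownian motion in $\R^m$ and consider the martingale $U_\rho=\Prob(B_1\in S\mid B_\rho)$. Given $B_1=y$, the vector $B_\rho$ has law $N(\rho y,\rho(1-\rho)I)$. Therefore
\[
\Ex[U_\rho\mid B_1=y]=\Prob\bigl(\rho y+\sqrt{1-\rho^2}\,\xi\in S\bigr),
\]
which is continuous in $\rho\in(0,1)$. So $M(B_1)\le\Ex[\sup_\rho U_\rho\mid B_1]$, and the inequalities of Jensen and Doob give (\ref{maximal}).

By (\ref{null}), (\ref{maximal}) and $4/0.85^2<5.6$, it suffices to show that $M\ge0.85$ on $\Gamma$. Let $y$ and $\alpha$ satisfy (\ref{Gamma}), and write $\Phi=\Phi(\alpha,y)>0$ and $\nu=\nu(\alpha)$. We split $y$ into a signal and a remainder by putting
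\[
u=\sum_{i:\ h_i\le\nu^2/L}\frac{y_i}{\sqrt{\lambda_i}}\,v_i .
\]
All $\lambda_i$ in this sum are positive. The definition of the weights $w_i$ gives
\[
b(\alpha,u)\le\Phi,\qquad\n{y-Au}\le\sqrt L\,\Phi/\nu .
\]
Since $\max g_i\le\nu^2/L$, we also have
\[
V(\alpha,y)\le V(\alpha,Au)+V(\alpha,y-Au)\le\n u+\Phi .
\]
Take $s=10\Phi/\nu\le1/2$ and $\rho=\sqrt{1-s^2}>0.86$. Then
\[
\n{\rho u}>0.86\cdot26\,t(\Phi+\nu_0)\ge2t(11\Phi+\nu_0)\ge2t\bigl(b(\alpha,\rho u)+s\nu+\nu_0\bigr).
\]
By (\ref{alt}), $\Prob(\rho Au+s\xi\notin S)\le\eps$.

We now move the center from $\rho Au$ to $\rho y$. The density of $N(\rho y,s^2I)$ with respect to $N(\rho Au,s^2I)$ has variance $e^{d^2}-1$, where $d=\rho\n{y-Au}/s\le\sqrt L/10$. The Cauchy--Schwarz inequality gives
\[
\Prob(\rho y+s\xi\notin S)\le\eps+\bigl(\eps^{0.99}-\eps\bigr)^{1/2}<0.15 ,
\]
because the middle expression increases on $(0,1/10]$. Thus $M(y)\ge0.85$.
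\end{proof}

Next we show that little is lost by the factor $\theta$ in (\ref{psi}). Put $Y_k=\sum_{i>m-k}\xi_i^2$.

\begin{lemma}\label{lem:theta}
With probability at least $1-\eps^2$,
\begin{equation}\label{Ville}
Y_k\ge0.46\,(k-3L),\qquad k=1,\dots,m .
\end{equation}
On this event $\min\{\Phi(\alpha,\xi),\nu(\alpha)\}\le\sqrt6\,\psi(\alpha,\xi)$ for all $\alpha\in\Omega$.
\end{lemma}

\begin{proof}
The sequence $2^ke^{-3Y_k/2}$ is a positive martingale with mean one. It stays below $\eps^{-2}$ with probability at least $1-\eps^2$, which gives (\ref{Ville}).

The weights $w_i$ are nondecreasing in $i$. Summation by parts gives
\begin{equation}\label{Abel}
\Phi(\alpha,\xi)^2=\sum_kc_kY_k,\qquad c_k\ge0,\quad\sum_kkc_k=W,\quad\sum_kc_k=w_m\le\nu^2/L .
\end{equation}
Hence $\Phi^2\ge0.46(W-3\nu^2)$. If $W\ge6\nu^2$, then $\theta\Phi^2\ge0.23\nu^2$. Otherwise $\theta\ge1/6$.
\end{proof}

The three lemmas will bound $Z(\xi)$ outside an event of probability $5.8\eps$. To reach the probability $\eps/2$ in (\ref{kappa}), we show that the tail of $Z(\xi)$ has no long flat parts. This is a case of the isoperimetric inequality for uniform enlargements in product spaces \cite{Bo}. We give a direct proof.

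\begin{lemma}\label{lem:odds}
If $x>0$, $\Prob(Z(\xi)\le x)>0$ and $K\ge1$, then
\[
\Prob\bigl(Z(\xi)>K^2x\bigr)\le\frac{\Prob(Z(\xi)>x)}{K\,\Prob(Z(\xi)\le x)} .
\]
\end{lemma}

\begin{proof}
Let $\zeta_i=\ln|\xi_i|$. For $a>0$,
\[
\Prob(\zeta_1\le\ln a)\,\Prob(\zeta_1>\ln a)\le\sqrt{2/\pi}\,a\,e^{-a^2/2},
\]
and the right-hand side is the density of $\zeta_1$ at $\ln a$. Let $F:\R\to[0,1]$ be Lipschitz and let $\zeta_1'$ be an independent copy of $\zeta_1$. Then
\[
\Var F(\zeta_1)\le\tfrac12\Ex|F(\zeta_1)-F(\zeta_1')|\le\int|F'(s)|\,\Prob(\zeta_1\le s)\Prob(\zeta_1>s)\,ds\le\Ex|F'(\zeta_1)| .
\]
By the Efron--Stein inequality \cite{BLM}, every Lipschitz $F:\R^m\to[0,1]$ satisfies
\begin{equation}\label{ES}
\Var F(\zeta)\le\Ex\sum_i|\partial_iF(\zeta)| .
\end{equation}

As functions of $\zeta$, both $\ln V(\alpha,\xi)$ and $\ln(\psi(\alpha,\xi)+\nu_0)$ have nonnegative partial derivatives with sum at most $1$. So $\ln Z$ is Lipschitz in $\zeta$, with $\sum_i|\partial_i\ln Z|\le2$ almost everywhere. Let $\mu(s)=\Prob(\ln Z>s)$, and apply (\ref{ES}) to $F=\min\{1,(\ln Z-s)_+/\eta\}$ with $\eta>0$. Since $\Var F\ge\Prob(F=0)\Prob(F=1)$, we get
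\[
(1-\mu(s))\,\mu(s+\eta)\le\frac2\eta\bigl(\mu(s)-\mu(s+\eta)\bigr).
\]
Letting $\eta\to0$ gives $\mu(1-\mu)\le-2\mu'$ almost everywhere.

We may assume that $\mu(\ln x+2\ln K)>0$. On $[\ln x,\ln x+2\ln K]$ the function $\ln(\mu/(1-\mu))$ is then finite and nonincreasing, with derivative at most $-1/2$ almost everywhere. So it drops by at least $\ln K$, which proves the claim.
\end{proof}

\begin{theorem}\label{th:main}
In the model (\ref{model}), for every nonzero matrix $A$, every finite grid $\Omega$ and every $0<\eps\le1/10$,
\[
10^{-6}\kappa\le\EH\le60\kappa .
\]
In particular, the CQ-rule has error ratio $C\EH$ with an absolute constant $C$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. Let a heuristic method have error ratio $t$. By Lemmas \ref{lem:known}--\ref{lem:theta}, outside an event of probability $5.6\eps+2\eps^2\le5.8\eps$ we have $\xi\notin\Gamma$, (\ref{Vknown}) and (\ref{Ville}). Take $\alpha\in\Omega$. If $\Phi(\alpha,\xi)\le\nu(\alpha)/20$, then
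\[
V\le27t(\Phi+\nu_0)\le27\sqrt6\,t(\psi+\nu_0).
\]
Otherwise $\nu\le20\sqrt6\,\psi$, and (\ref{Vknown}) gives
\[
V\le24(1+20\sqrt6)\,t\psi\le1200\,t\psi .
\]
Thus $\Prob(Z(\xi)>1200t)\le5.8\eps\le0.58$. Lemma \ref{lem:odds} with $K=28$ yields
\[
\Prob\bigl(Z(\xi)>10^6t\bigr)\le\frac{5.8\,\eps}{28\cdot0.42}<\frac\eps2 .
\]
Hence $\kappa\le10^6t$.
\end{proof}

\section{The error ratio in terms of eigenvalues}

We now evaluate $\ES$ and $\EH$ through the numbers $\tau$ from (\ref{tau}) and $\Theta$ from (\ref{Theta}). The letter $C$ denotes absolute constants. The positive constants $c(\eps)$ and $C(\eps)$ depend only on $\eps$.

\begin{theorem}\label{th:explicit}
Under the assumptions of Theorem \ref{th:main} the following estimates hold.
\begin{enumerate}
\item For known noise level, $\tau\le\ES\le C\tau$. Moreover,
\begin{equation}\label{taubound}
1\le\tau^2\le1+L^{-1}\ln\bigl(2+\log_2\max\{1,\lambda_1/\alpha_N\}\bigr).
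\end{equation}
\item For unknown noise level,
\begin{equation}\label{explicit}
c(\eps)(\tau+\Theta)\le\EH\le C(\eps)(\tau+\Theta).
\end{equation}
\item For every $k=1,\dots,m$,
\begin{equation}\label{kbound}
\EH\le C\tau\,\eps^{-1/k}\left(1+\frac Lk+\frac{\nu(\alpha_N)^2}{k\,h_{m-k+1}(\alpha_N)}\right)^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In the upper bounds we use Lemma \ref{lem:known}(b) with $t=2\tau$.

1. Lemma \ref{lem:known}(a) gives $\tau\le\ES$. For the converse, apply Lemma \ref{lem:GL} with $p=48\tau(\pQ(\cdot,f)+\sigma\nu)$ at the parameter $\alpha$ that attains $\bar e$. With probability at least $1-2\eps^2$ we have (\ref{Vknown}) and $\pQ(\alpha,\xi)\le V(\alpha,\xi)\le3\nu(\alpha)$. Then (\ref{signal}) gives, for $\beta\le\alpha$,
\[
\sigma V(\beta,\xi)-p(\beta)\le48\tau\,b(\alpha,u_*),\qquad p(\alpha)\le48\tau\bigl(b(\alpha,u_*)+4\sigma\nu(\alpha)\bigr).
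\]
So the error is at most $C\tau\bar e$, and $\ES\le C\tau$ by Lemma \ref{lem:oracle}.

To prove (\ref{taubound}), put $d_j=\lambda_j\sum_{i\le j}1/\lambda_i$. By (\ref{g916}), $a_j^2\ge45t^2(d_j+L)$. So for all $t\ge1$
\begin{equation}\label{Dbound}
D(t)\le\eps^{t^2}\sum_{j\in I(t)}e^{-45d_j}.
\end{equation}
The $l$-th largest eigenvalue in a dyadic interval $(2^s,2^{s+1}]$ has $d_j\ge l/2$. Each such interval therefore contributes at most $1$ to the sum. The eigenvalues with $j\in I(t)$ lie in $[\alpha_N,\lambda_1]$, so at most $2+\log_2\max\{1,\lambda_1/\alpha_N\}$ intervals contribute. This gives (\ref{taubound}).

2. By Theorem \ref{th:main} we may estimate $\kappa$ in place of $\EH$. We already know that $\EH\ge\ES\ge\tau$. Let $\lambda_m>0$. By (\ref{PZ}) and Markov's inequality, with probability at least $3/16-1/8>\eps/2$,
\[
V(\alpha_N,\xi)^2>G(\alpha_N)/4,\qquad\psi(\alpha_N,\xi)^2\le2\sum_ih_i(\alpha_N)\xi_i^2\le16H(\alpha_N).
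\]
Since $\nu_0^2\le(1+L)G(\alpha_0)$, we get $\kappa\ge\Theta/(2\sqrt{17+L})$. This proves the lower bound.

For the upper bound, note that outside an event of probability $3\eps^2+\eps/10<\eps/2$ we have (\ref{Vknown}), (\ref{Ville}), $V(\alpha_N,\xi)\le3\nu(\alpha_N)$ and $|\xi_m|\ge\eps/10$. Considering $k\ge6L$ and $k<6L$ separately, we find $Y_k\ge\eps^2k/(600L)$ for all $k$. By (\ref{Abel}) and $W\ge\min\{H,\nu^2/L\}$,
\[
\psi(\alpha,\xi)^2\ge\theta\Phi^2\ge\frac{\eps^2}{600L}\min\{W,\nu^2\}\ge\frac{\eps^2}{600L^2}\min\{H(\alpha),\nu(\alpha)^2\}.
\]
If $H(\alpha)\ge\nu(\alpha)^2$, then (\ref{Vknown}) gives $V\le C(\eps)\tau\psi$. Otherwise, since $H$ increases and $V$ decreases with $\alpha$,
\[
(\psi+\nu_0)^2\ge c(\eps)\bigl(H(\alpha_N)+G(\alpha_0)\bigr),\qquad V^2\le9(1+L)G(\alpha_N).
\]
Thus $Z(\xi)\le C(\eps)(\tau+\Theta)$ on this event.

3. The quotient $w_i(\alpha)/\nu(\alpha)^2=\min\{h_i/\nu^2,1/L\}$ is nondecreasing in both $i$ and $\alpha$. Hence for all $\alpha\in\Omega$
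\[
\frac{\Phi(\alpha,\xi)^2}{\nu(\alpha)^2}\ge\frac{Y_k}{L+\nu(\alpha_N)^2/h_{m-k+1}(\alpha_N)} .
\]
By (\ref{small}), $Y_k\ge k\eps^{2/k}/(16e)$ except with probability $\eps/4$. Outside a further event of probability $2\eps^2$, (\ref{Vknown}) and Lemma \ref{lem:theta} give
\[
V/\psi\le48\tau\bigl(1+\sqrt6\max\{1,\nu/\Phi\}\bigr)\qquad\text{for all }\alpha\in\Omega .
\]
Since $\eps/4+2\eps^2<\eps/2$, this proves (\ref{kbound}).
\end{proof}

Theorem \ref{th:explicit} makes precise the observation in \cite{RH} about problems that may not need regularization. Fix $\eps$. If $\lambda_m=0$, then $\Theta=0$ and $\EH\le C(\eps)\ES$ for every grid.

Now let $\lambda_m>0$. The unregularized solution $A^+f$ has root mean square error $\sigma\sqrt{G(0)}$, where $G(0)=\sum1/\lambda_i$. As $\alpha_N\to0$ we have $\Theta\to(G(0)/G(\alpha_0))^{1/2}$. On the other hand, by Lemma \ref{lem:oracle} and its proof the constant choice $\alpha=\alpha_N$ has error ratio $8\nu(\alpha_N)/\nu_0$, which is at most $C(\eps)$ times this limit. So on such grids no heuristic method is essentially better, in the worst case, than not regularizing. The next theorem shows that this obstacle disappears once regularization is known to bring a fixed relative gain.

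\begin{theorem}\label{th:need}
Let $\lambda_m>0$ and $0<\gamma<1$. Suppose that $u_*$ and $\sigma$ in (\ref{model}) satisfy
\[
e_{\mathrm{rms}}:=\min_{\alpha\in\Omega}\bigl(\Ex\n{u_\alpha-u_*}^2\bigr)^{1/2}\le(1-\gamma)\,\sigma\sqrt{G(0)} .
\]
Apply the CQ-rule on the grid $\Omega_\gamma=\{\alpha\in\Omega:G(\alpha)\le(1-\gamma)^2G(0)\}$, which does not depend on $u_*$ or $\sigma$. Then with probability at least $1-\eps$
\[
\n{u_{\aCQ}-u_*}\le C(\eps)\bigl(\tau+\gamma^{-1}\bigr)\,e_{\mathrm{rms}} .
\]
\end{theorem}

\begin{proof}
Since $\Ex\n{u_\alpha-u_*}^2=b^2+\sigma^2G$, the parameter attaining $e_{\mathrm{rms}}$ lies in $\Omega_\gamma$. By Markov's inequality, the quantity $e_\eps$ of this grid is at most $\eps^{-1/2}e_{\mathrm{rms}}$. Passing to $\Omega_\gamma$ removes only the smallest parameters, so it does not increase $D(t)$ or $\tau$.

The identity $\lambda_i^{-1/2}=\sqrt{g_i}+\sqrt{h_i}$ gives $\sqrt{G(0)}\le\sqrt{G(\alpha)}+\sqrt{H(\alpha)}$. Thus $H\ge\gamma^2G(0)$ on $\Omega_\gamma$, and $\Theta\le1/\gamma$ for this grid. It remains to apply Theorems \ref{th:main} and \ref{th:explicit}.
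\end{proof}

\section{Examples and further remarks}

\begin{example}[Power decay]
Let $\lambda_i=i^{-p}$ with $p>0$, let $\alpha_N\ge\lambda_m$, and let $e^{-m}\le\eps\le1/10$. Then $d_j\ge j/(p+1)$, so (\ref{Dbound}) bounds $\tau$ in terms of $p$. For $k=\lceil m/2\rceil$ we have $L/k\le2$ and
\[
h_{m-k+1}(\alpha_N)\ge\frac1{2^p(1+2^p)^2\lambda_m},\qquad\nu(\alpha_N)^2\le\frac{m+L}{\lambda_m}.
\]
By (\ref{kbound}), the CQ-rule has an error ratio depending only on $p$. This holds for all solutions and noise levels, even with failure probability $e^{-m}$.
\end{example}

\begin{example}[The restriction $\alpha\ge\lambda_m$ is not always enough]
It is customary to search only above the smallest eigenvalue; see \cite{Ki,RH}. Let $\alpha_N\ge\lambda_m>0$ and $x_i=\lambda_m/\lambda_i$. H\"older's inequality and $\sum x_i^3\ge1$ give
\[
\Theta^2\le4\sum x_i\Big/\sum x_i^3\le4m^{2/3}.
\]
This order is attained. If $\lambda_1=\dots=\lambda_{m-1}=1$, $\lambda_m=\alpha_N=m^{-1/3}$ and $\alpha_0\ge\sqrt m$, then $\Theta^2\ge(m-1)/(9m^{1/3})$. For this matrix and fixed $\eps$, every heuristic method has error ratio of order at least $m^{1/3}$, whereas $\ES$ is bounded by (\ref{Dbound}).
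\end{example}

\begin{example}[Few eigenvalues below the grid]
The dependence on $\eps$ in (\ref{kbound}) cannot be improved in general. Let $A$ be the $n\times n$ identity with $k\ge1$ zero rows appended, let $n\ge L$, and let $\Omega=\{1/a,a\}$ with small $a>0$. Here $\tau=1$ by (\ref{Dbound}), and (\ref{kbound}) reads
\[
\EH\le C\eps^{-1/k}(1+L/k)^{1/2}.
\]
Put $x=6\eps^{1/k}$. If $x>1$, this bound is an absolute constant, so let $x\le1$. As $a\to0$, the square of the quotient in (\ref{kappa}) at $\alpha=a$ tends to
\[
\frac{\max\{L,k\}\,\chi_n^2}{(n+L)\,\chi_k^2},
\]
with independent $\chi^2_n$ and $\chi^2_k$. We have $\Prob(\chi_k^2\le kx^2)\ge(0.68x)^k\ge4\eps$ and $\Prob(\chi_n^2>n/4)\ge3/16$. So the limit exceeds $\max\{L/k,1\}/(8x^2)$ with probability at least $3\eps/4$. By Theorem \ref{th:main}, for small $a$ the ratio $\EH$ equals $\eps^{-1/k}(1+L/k)^{1/2}$ up to absolute factors. For small $k$, occasional large errors are thus unavoidable for every heuristic method.
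\end{example}

\begin{example}[Comparison with earlier rules]
Neither the quasi-optimality criterion nor the triangle area rule has the property in Theorem \ref{th:main}. Let $A=\operatorname{diag}(1,s,0)$, $u_*=(1,1,0)^T$ and $\alpha_j=0.95^j$, where $N$ is large and $s^{5/2}=\alpha_N$. We let $\sigma\to0$, and the statements about the two rules hold with probability tending to one. In the limit $e_\eps\le3\sqrt s$ and
\[
\pQ(\alpha,f)^2=\omega(\alpha)^2+\omega(\alpha/s^2)^2,\qquad\omega(x)=x/(1+x)^2 .
\]
The function $\pQ$ increases on $(0,s^2]$. So every local minimizer other than $\alpha_N$ exceeds $s^2$ and has limiting error at least $1/2$.

Near $\alpha=s$ we have $\pQ\le2s$, which is below the values at both ends of the grid. The global minimizer is therefore interior, and its triangle has positive area. The triangle of $\alpha_N$ has two equal vertices. Hence neither rule chooses $\alpha_N$, and both have error ratio of order at least $s^{-1/2}$.

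For the CQ-rule we have $w_3=\nu^2/L$, $\theta\ge3/4$ and $V\le\nu\n\xi/\sqrt L$, so $Z(\xi)\le1.2\n\xi/|\xi_3|$. Since $|\xi_3|/\n\xi$ is uniform on $[0,1]$, we get $\kappa\le3/\eps$ for every $s$.
\end{example}

\begin{remark}
The proofs in Sections 3 and 4 use only that the numbers $r_i(\alpha)$ are nondecreasing in $i$ and in $\alpha$, and that $0<r_i<1$ when $\lambda_i>0$. With $\pQ^2=\sum r_i^2g_iz_i^2$ as the definition of $\pQ$, Theorem \ref{th:main} therefore also holds for iterated Tikhonov regularization. It holds for Landweber iteration with step size below $1/\lambda_1$ as well, $1/\alpha$ being the number of steps.
\end{remark}

In conclusion, for finite systems with Gaussian white noise the best error ratio of heuristic methods is given, up to absolute constants, by one number $\kappa$ that can be computed in advance, and the CQ-rule attains it in the same sense. The rule uses the singular value decomposition. Our results concern the worst case over solutions and noise levels, and the constants are crude. We have not tested the rule numerically, so they do not say how it compares with the area rules on typical test problems.

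\end{document}
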